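# Neighbourhood Models That Commute with Coarsening

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all rules that map credal sets on finite sample spaces to credal sets and commute with coarsening of the sample space. They are exactly the closed convex hulls of mixtures of Buja's neighbourhoods, where each component of a mixture chooses its own central distribution from the given set. Neither monotonicity nor continuity is assumed. On events, every such rule is a bi-elastic distortion of the lower probability, so Wallner's construction is forced. The same forms are forced on a single infinite σ-algebra, without invariance under relabelling, if null events are preserved. For contamination rates below 1/2, we then decide which of these models, and which of Wallner's, have least favourable pairs for all strictly positive centres on finite spaces. If the distortion tends to 1 at 1, the neighbourhoods of such centres must be Buja's.

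**Keywords**

interval probability, robust statistics, neighbourhood models, bi-elastic functions, Kusuoka representation, least favourable pairs

## 1 Introduction

Robust statistics replaces a *central distribution* $p$ by a set of distributions near it. Buja's pseudo-capacities [5], like Bednarski's special capacities [3], describe this set by the lower bound $f\circ p$ with $f$ convex. Wallner [18] questioned the need for convexity and for the 2-monotonicity that comes with it. Starting from a coherent lower probability (F-probability) $L_0$, he showed that

$$L=f\circ L_0 \tag{1}$$

is again coherent as soon as $f$ is *bi-elastic*. He proposed this as a basis for a wider robust statistics.

Two questions remain. Formula (1) is an ansatz, and it speaks only about events. What are *all* the ways of putting a neighbourhood around an imprecise centre? And which of them support the minimax tests of Huber and Strassen [10]?

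We answer the first question under one requirement: it must not matter whether outcomes are merged before or after the neighbourhood is formed. This is McConway's marginalization property [14], applied to neighbourhoods (cf. also [15]). A rule defined on all finite spaces has this property if and only if its lower expectations have the form

$$\inf_{(w_j,f_j)_j\in\mathcal S}\ \sum_j w_j\,\inf_{p\in M}C_{f_j}(p,X). \tag{2}$$

Here $M$ is the central credal set, the $w_j$ are weights, and $C_{f_j}$ is the Choquet integral for a convex distortion $f_j$. The family $\mathcal S$ depends neither on $M$ nor on the sample space. On events, (2) reduces to (1).

For the second question we consider strictly positive centres on finite spaces and contamination rates below 1/2. Exact least favourable pairs exist for all such centres only if the model contains one of Buja's and agrees with it on the events that matter for testing. Nearly optimal tests of Huber's type, however, survive for every model of the form (2).

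Several earlier results are close to ours. For precise centres, (2) is essentially Kusuoka's theorem [12], which Wang and Ziegel [19] extended to finitely many fixed, mutually singular distributions. For variable sets of distributions, Fadina, Liu and Wang [7] obtain a worst-case formula from two axioms: monotonicity in the set, and a bound by its worst single element. In our setting the first axiom is a consequence and the second can fail. Mao, Wang and Wu [13] study a second coherent construction. Bi-elastic functions appear under the name star-shaped in [11] and [1], and Bronevich [4] characterizes the functions of lower probabilities that preserve coherence. We do not assume that a rule is such a function.

Sections 2 and 3 fix the language. Section 4 states the classification, and the main part of its proof is postponed to Section 5. Section 6 treats testing, and Section 7 contains concluding remarks.

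## 2 Convex and Bi-elastic Distortions

**Definition 1** A *distortion* is a function $f:[0,1]\to[0,1]$ with $f(0)=0$. It is *bi-elastic* if $f(x)/x$ is nondecreasing on $(0,1]$ and $(1-f(x))/(1-x)$ is nondecreasing on $[0,1)$. □

Unlike [18], we allow $f(1)<1$, so that gross errors may fall outside the support of the centre. Convex distortions are bi-elastic.

**Lemma 1** *A bi-elastic distortion $f$ is nondecreasing, is continuous on $[0,1)$, and satisfies $f(x)\le xf(1)$. It is the pointwise minimum of the convex distortions $h\ge f$.*

**Proof.** The first ratio condition gives monotonicity and the bound. The second gives $f(y)-f(x)\le (y-x)/(1-x)$ for $x<y<1$. For $0<x<1$, the polygon through $(0,0)$, $(x,f(x))$, $(1,1)$ is a convex majorant touching $f$ at $x$. At the endpoints use $h(y)=yf(1)$. □

## 3 Basic Definitions

Sample spaces are finite, except in Theorem 3. A *gamble* is a real function $X$ on $\Omega$, and $p(X)$ is its expectation. A *credal set* $M$ is a nonempty closed convex set of probabilities. Its lower expectation is $E_M(X)=\min_{p\in M}p(X)$, and its lower and upper probabilities are $L_M$ and $U_M$. We write $p$ for $\{p\}$, and $TM$ for the image of $M$ under a map or Markov kernel $T$. In particular, $XM$ is the set of possible laws of $X$.

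**Definition 2** A *model* $N$ assigns to each credal set $M$ on each finite space a credal set $N(M)$ on the same space. It is

1. *consistent* if $N(\varphi M)=\varphi N(M)$ for every $M$ and every surjection $\varphi:\Omega\to\Omega'$;
2. *weakly consistent* if these two sets always have the same lower probability. □

Wallner's model is the structure of (1):

$$W_f(M)=\{q: q(A)\ge f(L_M(A))\text{ for all }A\}.$$

Let $h$ be a convex distortion. The set function with values $h(p(A))$ for $A\ne\Omega$, and $1$ for $A=\Omega$, is 2-monotone. We use two standard consequences [6, 17]. The extreme points of $W_h(p)$ are the probabilities that attain these bounds along a maximal chain of events. The lower expectation of $W_h(p)$ is

$$C_h(p,X)=\inf X+\int_{\inf X}^{\sup X}h(p(X>t))\,dt .$$

For $q\in W_h(p)$ and $0\le Z\le1$, Jensen's inequality gives

$$q(Z)\ge\int_0^1h(p(Z>t))\,dt\ge h(p(Z)). \tag{3}$$

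Hence $TW_h(p)\subseteq W_h(Tp)$ for every Markov kernel $T$.

**Definition 3** For a convex distortion $h$, *Buja's model* $B_h(M)$ is the closure of the convex set $\bigcup_{p\in M}W_h(p)$. A *scheme* is a finite family $s=(w_j,f_j)_j$ of positive weights with sum 1 and convex distortions. We put $B_s(M)=\sum_jw_jB_{f_j}(M)$, a Minkowski sum. □

## 4 The Consistent Neighbourhood Models

**Theorem 1 (All consistent models)** *A model $N$ is consistent if and only if there is a nonempty set $\mathcal S$ of schemes such that, for every $M$,*

$$N(M)=\overline{\operatorname{conv}}\bigcup_{s\in\mathcal S}B_s(M).$$

*Equivalently, $E_{N(M)}(X)$ is given by (2) for all $M$ and $X$.*

**Proof.** For surjective $\varphi$ we have $C_h(p,X\circ\varphi)=C_h(\varphi p,X)$, which gives sufficiency. Necessity is proved in Section 5. □

**Corollary 1** *Let $N$ be consistent.*

1. *$M\subseteq N(M)$, and $M\subseteq M'$ implies $N(M)\subseteq N(M')$.*
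2. *$TN(M)\subseteq N(TM)$ for every Markov kernel $T$.*
3. *Let $p$ be strictly positive, $q\in N(p)$ and $d=q/p$. For $\omega\neq\omega'$ and small $\eta>0$,*
$$q+\eta\,(d(\omega')-d(\omega))(\delta_\omega-\delta_{\omega'})\in N(p).$$

**Proof.** Parts 1 and 2 hold for each $B_h$, and they pass to mixtures and closed convex hulls. For part 3, move from $\omega$ to $\omega'$ with probability $\eta/p(\omega)$, and in the opposite direction with probability $\eta/p(\omega')$. This kernel fixes $p$. □

**Example 1** The sum in (2) cannot be absorbed into a single distortion. Let $f_1(x)=x$ and $f_2(x)=\max(2x-1,0)$. The models $B_{(f_1+f_2)/2}$ and $\frac12B_{f_1}+\frac12B_{f_2}$ agree on precise centres, and they always have the same lower probability. Let $X$ be the identity on $\{0,1,4\}$, and let $M$ consist of

$$p_\lambda=(1-\lambda)\delta_1+\tfrac\lambda2(\delta_0+\delta_4),\qquad 0\le\lambda\le1.$$

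Then $C_{f_1}(p_\lambda,X)=1+\lambda$ and $C_{f_2}(p_\lambda,X)=1-\lambda$. The two lower expectations are $1$ and $\frac12$. So $N(M)$ can be larger than the closed convex hull of the sets $N(p)$, $p\in M$. □

**Theorem 2 (All models on events)** *A model $N$ is weakly consistent if and only if there is a bi-elastic distortion $f$ with*

$$L_{N(M)}(A)=f(L_M(A))\qquad\text{for all }M\text{ and all }A\ne\Omega. \tag{4}$$

*For every bi-elastic $f$, (4) holds for $W_f$ and for the consistent model*

$$\widetilde W_f(M)=\overline{\operatorname{conv}}\bigcup\{B_h(M): h\ge f\text{ a convex distortion}\}.$$

**Proof.** Clearly (4) implies weak consistency. By Lemma 1, $\widetilde W_f$ satisfies (4). Hence $\widetilde W_f(M)\subseteq W_f(M)$, and $W_f$ satisfies (4) too. For $f(1)=1$ this last fact is due to Wallner. Necessity is proved in Section 5. □

For later use we note that

$$\widetilde W_f(p)=\{q: q(Z)\ge f(p(Z))\text{ for all }0\le Z\le1\}. \tag{5}$$

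One inclusion follows from (3). For the other, $h(x)=\min\{q(Z):0\le Z\le1,\ p(Z)=x\}$ is a convex distortion with $h\ge f$ and $q\in W_h(p)$.

Wallner works on one fixed measurable space. There, invariance under relabelling follows from his absolute continuity condition [18, (15)]. In the next theorem a *lower expectation* is a functional $E(X)=\inf_{p\in M}p(X)$ on bounded measurable gambles, where $M$ is a nonempty convex set of probabilities.

**Theorem 3 (One fixed space)** *Let $(\Omega,\mathcal A)$ be a measurable space with $\mathcal A$ infinite.*

1. *Let $E\mapsto E'$ assign a lower expectation to every lower expectation. Suppose that, for each finite measurable partition, the marginal of $E$ determines the marginal of $E'$. Suppose also that $E(1_A)=1$ implies $E'(1_A)=1$. Then $E'$ is given by (2), for a fixed set of schemes with all $f_j(1)=1$.*
2. *Let $\Phi_A$, $A\in\mathcal A$, be functions with $\Phi_A(1,1)=1$. Suppose that $L(A)=\Phi_A(L_0(A),U_0(A))$ defines an F-probability for every F-probability with bounds $L_0,U_0$. Then $L=f\circ L_0$ for one bi-elastic $f$ with $f(1)=1$.*

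**Proof.** Identify points that $\mathcal A$ does not separate. Infinitely many points remain, and any finitely many can be separated by a measurable partition.

For part 1, place a credal set $K$ on $\{1,\dots,m\}$ at distinct points $\omega=(\omega_1,\dots,\omega_m)$. By the second assumption, $E'(X)$ then depends only on the values $X(\omega_i)$. So $E'$ defines a credal set $N_\omega(K)$ on $\{1,\dots,m\}$.

If $\omega$ and $\omega'$ differ in one entry, there is a partition into $m$ cells whose $i$-th cell contains $\omega_i$ and $\omega_i'$. The first assumption gives $N_\omega(K)=N_{\omega'}(K)$. Any two tuples are linked by such steps, through a tuple disjoint from both. Thus $N(K)=N_\omega(K)$ is well defined.

Now let any $E$ have marginal $K$ on a partition into nonempty cells. Comparing $E$ with $K$ placed at one point of each cell shows that $E'$ has marginal $N(K)$. Applying this to a partition and to a coarser one shows that $N$ is consistent.

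Theorem 1 gives (2) for simple gambles. Here the closure of the marginal of $M$ does not change the infima, since the $f_j$ are upper semicontinuous. The second assumption forces $f_j(1)=1$. Uniform approximation extends (2) to bounded gambles.

For part 2, the same construction on indicators gives F-probabilities on $\{1,\dots,m\}$ whose structures form a weakly consistent model. Apply Theorem 2. □

## 5 Replication and the Proofs of Theorems 1 and 2

The idea is to make many copies of the sample space and alter a gamble on just one copy. This changes its set of laws by a fixed amount, while the average of the altered gambles hardly moves.

If $N$ is consistent, call all nonnegative gambles *admissible*. If $N$ is only weakly consistent, call the indicators admissible.

Given $M$ on $\Omega$, add a new point of probability zero, and extend every gamble by $0$ there. Denote the results by $M^*$ and $X^*$, and put

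$$\rho_M(X)=E_{N(M^*)}(X^*).$$

This is a lower envelope of subprobabilities on $\Omega$. Hence $\rho_M$ is concave, positively homogeneous and monotone, and $\rho_M(X+c)\le\rho_M(X)+c$ for $c\ge0$.

**Lemma 2** *There is a function $R$ of sets of laws such that $\rho_M(X)=R(XM)$ for all admissible $X$. If also $\min X=0$, then $E_{N(M)}(X)=R(XM)$.*

**Proof.** Let $X$ be admissible with range $V\ni0$. Applying (weak) consistency to $X:\Omega\to V$ shows that $E_{N(M)}(X)$ depends only on $V$ and $K=XM$. Call it $R(V,K)$. It suffices to show that adding to $V$ a value $v>0$ of probability zero changes nothing.

Add $n$ null points to $V$. Let $X$ be the identity on $V$ and $0$ on the new points. Let $X_i$ be obtained by raising $X$ to $v$ at the $i$-th new point. Then $X\le X_i$ and $\frac1n\sum_iX_i\le X+v/n$. So

$$R(V,K)\le R(V\cup\{v\},K)\le R(V,K)+v/n .$$

Let $n\to\infty$. □

**Lemma 3 (Replication)** *Let $K\subseteq K'$ be credal sets on a finite set $V\subset[0,\infty)$, with $V=\{0,1\}$ in the weakly consistent case. Then*

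1. *$R(K')\le R(K)$;*
2. *$R(K)=\inf\{R(P):P\subseteq K\text{ a polytope}\}$.*

**Proof.** Let $v=\max V$ and $\Omega=V\times V\times\{1,\dots,n\}$. Let $X$ and $Y$ be the first two coordinates. Let $X_i$ equal $Y$ on the $i$-th layer and $X$ elsewhere. Since $\frac1n\sum_iX_i\le X+v/n$, every $M$ satisfies

$$\frac1n\sum_iR(X_iM)\le R(XM)+v/n. \tag{6}$$

For part 1, let $M$ be the convex hull of all probabilities that are concentrated on one layer and give $X$ a law in $K$ and $Y$ a law in $K'$. Then $XM=K$, while $X_iM=K'$ for every $i$. Use (6) and let $n\to\infty$.

For part 2, fix $F_0$ in the relative interior of $K$, and take $M=\{F\otimes F_0\otimes\text{uniform}:F\in K\}$. Now $XM=K$ and

$$X_iM=K_n:=(1-\tfrac1n)K+\tfrac1nF_0 .$$

This is a compact subset of the relative interior of $K$, so $K_n\subseteq P\subseteq K$ for some polytope $P$. By part 1 and (6),

$$R(K)\le R(P)\le R(K_n)\le R(K)+v/n. \qquad\square$$

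**Necessity in Theorem 2.** A credal set on $\{0,1\}$ is an interval $[l,u]$ of probabilities of the value 1. Lemma 3 gives $R[l,1]\le R[l,u]$. On $\{1,2,3\}$ take $M=\{p:l\le p(1)\le u\}$. The events $\{1\}\subset\{1,2\}$ have intervals $[l,u]$ and $[l,1]$, which gives the reverse inequality.

Thus $R[l,u]=f(l)$ for a distortion $f$, and (4) holds. Nested events under a precise centre show that $f$ is nondecreasing.

Let $\lambda=k/n\in[0,1]$. Give $\{0,1\}\times\mathbb Z_n$ the product of a Bernoulli$(x)$ and a uniform distribution, and put $A=\{1\}\times\mathbb Z_n$. Let $S$ run through the $n$ cyclic shifts of a $k$-element set. The indicators of $\{1\}\times S$ have average $\lambda1_A$. The indicators of $\neg(\{0\}\times S)$ have average $\lambda1_A+1-\lambda$. The properties of $\rho$ give

$$f(\lambda x)\le\lambda f(x),\qquad f(1-\lambda(1-x))\le1-\lambda(1-f(x)).$$

Monotonicity extends both inequalities to real $\lambda\in[0,1]$. They say that $f$ is bi-elastic. □

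From now on $N$ is consistent. For a finitely supported law $G$ on $[0,\infty)$, put

$$I_\gamma(G)=\int_0^\infty\gamma\big(G((t,\infty))\big)\,dt.$$

The next lemma is a version of the representations in [12, 19]. We prove it by the usual rearrangement method, so that no continuity assumption is needed.

**Lemma 4** *Let $F_1,\dots,F_k$ be finitely supported laws on $[0,\infty)$. There are convex distortions $\gamma_1,\dots,\gamma_k$ with $\sum_j\gamma_j(1)\le1$ such that*

$$R(\operatorname{conv}\{G_1,\dots,G_k\})\le\sum_jI_{\gamma_j}(G_j) \tag{7}$$

*for all such laws $G_j$, with equality when $G_j=F_j$ for all $j$.*

**Proof.** Take $k$ disjoint copies of $[0,1)$, and consider finite partitions $\mathcal P$ of their union into half-open intervals. Let $M_{\mathcal P}$ be the convex hull of the $k$ Lebesgue measures, viewed on the set of cells. For a step function $X$ that is constant on these cells, put $\rho(X)=\rho_{M_{\mathcal P}}(X)$. By consistency this does not depend on $\mathcal P$.

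So $\rho$ is a superlinear functional on the space of all step functions. If $X\ge0$ has law $G_j$ on the $j$-th copy, then $\rho(X)$ is the left side of (7).

Choose a step function $X^0$ with laws $F_j$. By the Hahn–Banach theorem there is a linear functional $\Lambda\ge\rho$ with $\Lambda(X^0)=\rho(X^0)$. It is positive, and $\Lambda(1)\le-\rho(-1)\le1$. Define

$$\gamma_j(x)=\inf\Big\{\Lambda(Z): Z\text{ a step function supported on copy }j,\ 0\le Z\le1,\ \int Z=x\Big\}.$$

These are convex distortions with $\sum_j\gamma_j(1)=\Lambda(1)$. Moreover,

$$\sum_jI_{\gamma_j}(F_j)\le\int_0^\infty\Lambda(1_{\{X^0>t\}})\,dt=\rho(X^0).$$

It remains to prove (7). Fix $\mathcal P$, and define $\gamma_j^{\mathcal P}$ like $\gamma_j$, using only functions $Z$ constant on its cells. For any step function $X$, let $\bar X$ be its cellwise average. Then $\Lambda(\bar X)=\int XD$, where $D$ equals $\Lambda(1_Q)/|Q|$ on the cell $Q$.

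Choose $X$ with laws $G_j$, arranged on each copy in the order opposite to $D$. On each copy, $1_{\{X>t\}}$ then minimizes $\int ZD$ among functions $0\le Z\le1$ with the same integral. Hence

$$\Lambda(\bar X)=\sum_jI_{\gamma_j^{\mathcal P}}(G_j).$$

Rotate $X$ cyclically within each cell by the fraction $i/n$ of its length. This preserves the laws. Since $X$ is a step function, the average over $i=1,\dots,n$ converges uniformly to $\bar X$. Concavity gives $\rho(X)\le\rho(\bar X)\le\Lambda(\bar X)$.

Finally, $\gamma_j^{\mathcal P}$ decreases pointwise to $\gamma_j$ under refinement, and only finitely many of its values enter the sum. This proves (7). □

**Necessity in Theorem 1.** Let $\mathcal G$ be the collection of all tuples $(\gamma_j)$ supplied by Lemma 4, for all $k$ and all $F_1,\dots,F_k$. We claim that, for every credal set $K$ on a finite subset of $[0,\infty)$,

$$R(K)=\inf_{(\gamma_j)\in\mathcal G}\ \sum_j\inf_{G\in K}I_{\gamma_j}(G). \tag{8}$$

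For any tuple and any $G_j\in K$, Lemma 3(1) and (7) give $R(K)\le\sum_jI_{\gamma_j}(G_j)$. Conversely, let $P=\operatorname{conv}\{F_1,\dots,F_k\}\subseteq K$. The tuple belonging to these $F_j$ shows that the right side of (8) is at most $R(P)$. Lemma 3(2) now gives (8).

In each tuple discard the zero functions, and put $w_j=\gamma_j(1)/\sum_i\gamma_i(1)$ and $f_j=\gamma_j/w_j$. If all functions vanish, use the single distortion $0$ with weight 1. This yields a set $\mathcal S$ of schemes. By Lemma 2 and (8), formula (2) holds when $\min X=0$. Adding constants gives it for every $X$. □

## 6 Least Favourable Pairs

A credal set is *positive* if all its elements are strictly positive. For $t>0$, consider the Bayes risk

$$r_t(q_0,q_1)=\min_{0\le Z\le1}\,[\,t\,q_0(Z)+q_1(1-Z)\,]=\sum_\omega\min(tq_0(\omega),q_1(\omega)).$$

**Definition 4** A pair $(q_0,q_1)\in M_0\times M_1$ is

1. *least favourable* if some version $\pi:\Omega\to[0,\infty]$ of $q_1/q_0$ satisfies $q_0(\pi>t)=U_{M_0}(\pi>t)$ and $q_1(\pi>t)=L_{M_1}(\pi>t)$ for all $t>0$;
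2. *least informative* if it maximizes $r_t$ over $M_0\times M_1$ for all $t>0$. □

The first property implies the second, as one sees by taking $Z=1_{\{\pi>t\}}$. Huber and Strassen [10] showed that the structures of any two 2-monotone lower probabilities have a least favourable pair. Its likelihood ratio tests are minimax at every sample size.

Their converse, Theorem 7.1 of [10], assumes such pairs against all *precise* alternatives. It does not apply when both hypotheses are neighbourhoods. In that situation Hellinger balls are a known counterexample, due to Birgé (see [16]).

For a bi-elastic $f$, call $\varepsilon=1-f(1-)$ its *contamination rate*. Suppose $\varepsilon<\frac12$, and let $a=\max\{x<1:f(x)\le\varepsilon\}$, so that $f(a)=\varepsilon$. Define a distortion $h$ by

$$h\text{ linear on }[0,a],\qquad h=f\text{ on }[a,1),\qquad h(1)=1. \tag{9}$$

Since $f(x)/x$ is nondecreasing, $h\ge f$, and $h$ is convex exactly when $f$ is convex on $[a,1)$.

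**Theorem 4 (Converse to the Huber–Strassen theorem)** *Let $N$ be a consistent model, or $N=W_f$ with $f$ bi-elastic. Suppose that the distortion $f$ in (4) has $\varepsilon<\frac12$, and let $h$ be given by (9). The following are equivalent, each being required on all finite spaces.*

*(a) $N(p_0)$ and $N(p_1)$ have a least informative pair for all positive $p_0,p_1$.*

*(b) $h$ is convex, and $W_h(p)\subseteq N(p)$ for all positive $p$.*

*(c) $N(M_0)$ and $N(M_1)$ have a least favourable pair whenever the positive credal sets $M_0$ and $M_1$ have one.*

For $N=W_f$, condition (b) says just that $f$ is convex on $[a,1)$. If $f(1-)=1$, then $h=f$, and (b) says that $f$ is convex and that $N(p)=W_f(p)$ for positive $p$.

**Proof.** Put $g(x)=1-f(1-x)$, $c(x)=1-h(1-x)$ and $J=(0,1-a)$. On $(0,1)$, the functions $g(x)/x$ and $(1-g(x))/(1-x)$ are nonincreasing, and $g(x)\ge x$. The function $g$ agrees with $c$ on $J$ and maps $J$ increasingly and bijectively onto $(\varepsilon,1-\varepsilon)$. By (4), $U_{N(M)}(A)=g(U_M(A))$ for $A\ne\emptyset$.

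The implication (c) ⇒ (a) is immediate.

**(b) ⇒ (c).** This direction is essentially that of [3, 5], and of [2] for imprecise centres. Let $(p_0,p_1)$ be least favourable for $M_0,M_1$. Merge each level set of $p_1/p_0$ into a point, and take there a Huber–Strassen pair for $W_h(p_0),W_h(p_1)$, with ratio $\pi$. Spread it over each level set in proportion to $p_0$, or equivalently to $p_1$. By (3) we obtain $q_i\in W_h(p_i)\subseteq N(M_i)$.

Suppose that $A=\{\pi>t\}$ is neither empty nor $\Omega$. Put $x=p_0(A)$ and $y=p_1(\neg A)$. Then $A$ minimizes $tc(x)+c(y)$ among unions of level sets.

We claim that $A$ is an upper level set of $p_1/p_0$. Otherwise, by the Neyman–Pearson lemma, $(x,y)$ lies strictly above a point $(x,y')$ of the polygon traced by the upper level sets. By concavity, $tc(x)+c(y')$ is at least the value at some vertex, so $c(y)=c(y')$. As $c$ is concave and nondecreasing, this forces $c(y)=1$. But then the empty set has a smaller value, a contradiction.

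Next, $c(x)+c(y)=q_0(A)+q_1(\neg A)\le1$, because $A$ is an upper level set of $q_1/q_0$. Since $c>\varepsilon$ on $(0,1]$, both terms are below $1-\varepsilon$. Thus $x,y\in J$, and

$$q_0(A)=g(p_0(A))=g(U_{M_0}(A))=U_{N(M_0)}(A).$$

Likewise $q_1(\neg A)=U_{N(M_1)}(\neg A)$. This proves (c).

**(a) ⇒ (b).** In Steps 1–3, $N$ is consistent.

*Step 1: least informative pairs attain the bounds.* Let $(q_0,q_1)$ be least informative for $N(p_0),N(p_1)$, whose upper probabilities we call $U_0,U_1$. We claim that

$$r_t(q_0,q_1)=\min_A\,[\,tU_0(A)+U_1(\neg A)\,]\qquad(t>0). \tag{10}$$

The inequality $\le$ is clear. If $q_0=q_1$, then $\emptyset$ or $\Omega$ gives equality.

Otherwise choose $\omega_0$ with $q_0>q_1$ and $\omega_1$ with $q_1>q_0$. No point $\omega$ is null for both distributions. For Corollary 1(3) would let us move the same small mass of $q_i$ from $\omega_i$ to $\omega$, for $i=0,1$, and this would increase $r_1$.

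By the minimax theorem, some $0\le Z\le1$ has risk at most $r_t(q_0,q_1)$ under every pair in $N(p_0)\times N(p_1)$. In particular, $Z$ is a Bayes test for $(q_0,q_1)$. Unless $t$ is a value of $q_1/q_0$, it must be an indicator. So (10) holds for all but finitely many $t$, and by continuity for all $t$.

It follows that every minimizer $A$ in (10) satisfies $q_0(A)=U_0(A)$.

*Step 2: a prescribed chain of minimizers.* Take $x_1<\dots<x_m$ in $J$, with $m\ge2$, and assume one of the following:

- (α) $m=2$ and $x_2-x_1\le\min(x_1,1-x_2)$;
- (β) $g$ is concave on $J$.

Put $u_i=g(x_i)$ and $v_i=(1-u_i)(1-\theta u_i)$, where $\theta\in(0,1)$ is so small that $v_m>\varepsilon$. Then $v_i=g(y_i)$ for points $y_1>\dots>y_m$ of $J$. Add the endpoints

$$x_0=u_0=y_{m+1}=v_{m+1}=0,\qquad x_{m+1}=u_{m+1}=y_0=v_0=1.$$

On $\{1,\dots,m+1\}$, define $p_0(i)=x_i-x_{i-1}$ and $p_1(i)=y_{i-1}-y_i$.

Let $g_0$ and $g_1$ interpolate linearly the points $(x_i,u_i)$ and $(y_i,v_i)$, respectively. Both are concave: the ratio conditions on $g$ handle the first and last kink, and (β) handles any others. Both lie below $g$ on their first and last segments, and everywhere in case (β). In the product

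$$\frac{p_1(i)}{p_0(i)}=\frac{v_{i-1}-v_i}{u_i-u_{i-1}}\cdot\frac{u_i-u_{i-1}}{x_i-x_{i-1}}\cdot\frac{y_{i-1}-y_i}{v_{i-1}-v_i}$$

each factor is positive and nonincreasing in $i$. So every point $(x,y)=(p_0(A),p_1(\neg A))$ lies on or above a point $(x,y')$ of the polygon through the $(x_i,y_i)$. The map $(g_0,g_1)$ carries this polygon onto the decreasing convex polygon $\Gamma$ through the $(u_i,v_i)$.

We check that $(g(x),g(y))$ lies on or above $\Gamma$ for each $A\ne\emptyset,\Omega$. In case (β), and in case (α) with $x\notin(x_1,x_2)$, we have $g(x)\ge g_0(x)$ and $g(y)\ge g(y')\ge g_1(y')$. In case (α), only $A=\{3\}$ and $A=\{2,3\}$ can have $x\in(x_1,x_2)$. For these events, with $i=2$ and $i=1$ respectively,

$$g(x)+g(y)\ge x+y=2-x_i-y_i\ge2-u_i-v_i>1,$$

whereas $u+v\le1$ on $\Gamma$.

The events $\{1,\dots,i\}$ give the vertices of $\Gamma$, so each is a minimizer in (10) for some $t>0$. By Step 1, the probability with masses $u_i-u_{i-1}$ belongs to $N(p_0)$.

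Now let $p$ be any positive probability, and let $(S_l)$ be a maximal chain of events on its space. Represent both $p_0$ and $p$ by consecutive subintervals of $[0,1]$. Their overlaps define a kernel taking $p_0$ to $p$. By Corollary 1(2),

$$\text{the probability }q\text{ with }q(S_l)=g_0(p(S_l))\text{ for all }l\text{ belongs to }N(p). \tag{11}$$

*Step 3: convexity.* In case (α), statement (11) on two-point spaces gives $g_0\le g$ on $(0,1)$. Thus $g$ is locally concave on $J$, hence concave on $J$, and $h$ is convex.

Case (β) is now available. Given $p$ and $(S_l)$, let the $x_i$ include all values $p(S_l)\in J$, and let $x_m\uparrow1-a$. Then $g_0(p(S_l))\to c(p(S_l))$ for every $l$. By (11), the closed convex set $N(p)$ contains every extreme point of $W_h(p)$. This is (b).

*Step 4: the case $N=W_f$.* It suffices to show that the consistent model $\widetilde W_f$ satisfies (a). Then $h$ is convex, and $W_h(p)\subseteq W_f(p)$ because $h\ge f$.

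Split each point of $\Omega$ into $n$ equally probable parts. Take a least informative pair for the $W_f$-neighbourhoods of the split centres, and let $(q_0^n,q_1^n)$ be its marginals on $\Omega$. By (5), any pair in $\widetilde W_f(p_0)\times\widetilde W_f(p_1)$, split equally, lies in these neighbourhoods. Equal splitting preserves $r_t$, and merging cannot decrease it. Hence every such pair has Bayes risk at most $r_t(q_0^n,q_1^n)$.

For $0\le Z\le1$, consider the event formed by the $\lceil nZ(\omega)\rceil$ lightest parts of each $\omega$, under the $i$-th member of the pair. It shows that $q_i^n(Z)+1/n\ge f(p_i(Z))$. By (5), any limit point of $(q_0^n,q_1^n)$ lies in $\widetilde W_f(p_0)\times\widetilde W_f(p_1)$, and it is least informative there. □

When no least favourable pair exists, one can still use a pair of maximal Hellinger affinity. This method goes back to Le Cam and Birgé (see [8]). For consistent models the resulting test has the shape of Huber's censored test [9], with censoring replaced by a general contraction.

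**Theorem 5 (Tests for all consistent models)** *Let $N$ be consistent. Let $M_0,M_1$ be positive with a least favourable pair $(p_0,p_1)$, and suppose $N(p_0)\cap N(p_1)=\emptyset$. Let $H<1$ be the maximum of $\sum_\omega\sqrt{q_0(\omega)q_1(\omega)}$ over $N(p_0)\times N(p_1)$.*

*There is a nondecreasing 1-Lipschitz function $\psi$ with the following property. For $n$ independent observations with laws in $N(M_0)$, respectively $N(M_1)$, the test that rejects $N(M_0)$ when*

$$\sum_{k=1}^n\psi\Big(\log\frac{p_1(\omega_k)}{p_0(\omega_k)}\Big)>0$$

*has both error probabilities at most $H^n$. For every test, the two maximal error probabilities sum to at least $H^{2n}/2$.*

**Proof.** Let $(q_0,q_1)$ attain $H$. The two supports agree, since otherwise mixing with a centre, with weight $\eta$, would gain order $\sqrt\eta$ and lose only $O(\eta)$. There is no common null point, since the transfer in Step 1 above would increase the affinity to first order.

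So $\ell=\sqrt{q_1/q_0}$ is positive and finite. By differentiation, $q_0$ maximizes $q(\ell)$ on $N(p_0)$, and $q_1$ maximizes $q(1/\ell)$ on $N(p_1)$. Both maxima equal $H$.

Put $d_i=q_i/p_i$, and suppose $\ell(\omega)>\ell(\omega')$. Corollary 1(3) gives $d_0(\omega)\ge d_0(\omega')$ and $d_1(\omega)\le d_1(\omega')$. Since $p_1/p_0=\ell^2d_0/d_1$,

$$0<\log\ell^2(\omega)-\log\ell^2(\omega')\le\log\frac{p_1(\omega)}{p_0(\omega)}-\log\frac{p_1(\omega')}{p_0(\omega')}.$$

Hence $\log\ell^2=\psi(\log(p_1/p_0))$ for a nondecreasing 1-Lipschitz $\psi$.

Because $(p_0,p_1)$ is least favourable, all inner infima in (2) are attained at $p_0$ for $M=M_0$ and $X=-\ell$. They are attained at $p_1$ for $M=M_1$ and $X=-1/\ell$. So $q(\ell)\le H$ on $N(M_0)$ and $q(1/\ell)\le H$ on $N(M_1)$. Markov's inequality gives the error bounds.

The lower bound is $r_1(q_0^{\otimes n},q_1^{\otimes n})\ge H^{2n}/2$, which follows from the Cauchy–Schwarz inequality. □

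## 7 Concluding Remarks

Bi-elasticity and convexity turn out to have different roles. Bi-elastic distortions describe everything that a consistent model can do to events. Convex distortions are the parts from which all consistent models are built. Under the assumptions of Theorem 4, convexity on the range $f>\varepsilon$ is also necessary for least favourable pairs. This gives a statistical reason for the assumption that Wallner questioned, while Theorem 5 shows that nearly optimal testing does not need it.

Neighbourhoods that use a metric or an order on the outcomes, such as Prohorov or Kolmogorov neighbourhoods, lie outside Definition 2. Our proofs also need arbitrarily fine partitions. We have not determined the rules that commute with coarsening on a single finite space.

## References

[1] Z. Aouani and A. Chateauneuf. Exact capacities and star-shaped distorted probabilities. *Mathematical Social Sciences*, 56: 185–194, 2008.

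[2] T. Augustin. Neyman-Pearson testing under interval probability by globally least favorable pairs. *Journal of Statistical Planning and Inference*, 105: 149–173, 2002.

[3] T. Bednarski. On solutions of minimax test problems for special capacities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 58: 397–405, 1981.

[4] A. Bronevich. On eventwise aggregation of coherent lower probabilities. *Proceedings of ISIPTA '05*, 2005.

[5] A. Buja. On the Huber-Strassen theorem. *Probability Theory and Related Fields*, 73: 149–152, 1986.

[6] D. Denneberg. *Non-Additive Measure and Integral*. Kluwer, Dordrecht, 1994.

[7] T. Fadina, Y. Liu and R. Wang. A framework for measures of risk under uncertainty. arXiv:2110.10792.

[8] A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9: 1645–1712, 2015.

[9] P.J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36: 1753–1758, 1965.

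[10] P.J. Huber and V. Strassen. Minimax tests and the Neyman-Pearson lemma for capacities. *Annals of Statistics*, 1: 251–263, 1973. Correction: 2: 223–224, 1974.

[11] J.B. Kadane and L. Wasserman. Symmetric, coherent, Choquet capacities. *Annals of Statistics*, 24: 1250–1264, 1996.

[12] S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3: 83–95, 2001.

[13] T. Mao, R. Wang and Q. Wu. Model aggregation for risk evaluation and robust optimization. arXiv:2201.06370.

[14] K.J. McConway. Marginalization and linear opinion pools. *Journal of the American Statistical Association*, 76: 410–414, 1981.

[15] S. Moral. Discounting imprecise probabilities. In *The Mathematics of the Uncertain*. Springer, Cham, 2018.

[16] H. Rieder. Neighborhoods as nuisance parameters? Robustness vs. semiparametrics. arXiv:1412.1711.

[17] L.S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1: 11–26, 1971.

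[18] A. Wallner. Bi-elastic neighbourhood models. *Proceedings of ISIPTA '03*, 2003.

[19] R. Wang and J.F. Ziegel. Scenario-based risk evaluation. *Finance and Stochastics*, 25: 725–756, 2021.
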